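\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cb}{\mathbb{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{On the Limits of Time-Invariant Acceleration\\ in Quadratic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A first-order method is time-invariant if the weight of each past gradient depends only on its age. Gradient descent is such a method, and its loss on a quadratic problem of spectral dimension $\omega$ decays as $k^{-\omega}$. We determine how far this rate can be improved by all time-invariant methods, with no restriction on memory. The optimal rate is $k^{-1-\sqrt{1+4\omega}}$ for $2<\omega<6$ and $k^{-6}(\log k)^{-3/2}$ for $\omega=6$, while gradient descent is optimal for $\omega>6$. For $\omega\le 2$, the rate $(\ell(k)/k)^{2\omega}$, with $\ell$ growing slowly, is attainable exactly when $\sum_k 1/(k\ell(k))$ converges. The upper bounds come from an explicit family of $z$-transforms. The lower bounds hold on each individual power-law problem, even if the method is designed with full knowledge of its spectrum.
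\end{abstract}

\section{Introduction}

On a quadratic problem whose eigenvalues accumulate at zero, first-order methods typically converge as a power of the iteration number $k$. The exponent depends on the spectral dimension $\omega$ \citep{berthier}, which measures how much of the initial loss lies on small eigenvalues. Using the $z$-transform, \citet{bach} obtained the scaling laws $k^{-\omega}$ for gradient descent and $k^{-\min\{2\omega,\omega+1\}}$ (up to a logarithm at $\omega=1$) for a version of the method of \citet{nesterov}. That paper ends by asking whether the transform can also serve to design algorithms.

We answer this question for the algorithms that are specified by $z$-transforms, namely those that convolve past gradients with fixed sequences of weights. On strongly convex quadratics this class already contains an asymptotically optimal method, the heavy-ball method. For sublinear rates, the following is known. Time-varying coefficients give the rate $k^{-2\omega}$ \citep{nemirovskiy,brakhage,velikanov}. Constant coefficients with finite memory do not improve the exponent of gradient descent \citep{arjevani,yv}. With infinite memory, the ``corner'' methods of \citet{yarotsky}, which are the closest work to ours, reach $k^{-\theta\omega}$ for every $\theta<2$ when $\omega<2$. We know of no lower bound specific to time-invariant methods that allows arbitrary weights, and of no accelerated rate for $\omega\ge2$.

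We prove that the optimal rates are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c}
Spectral dimension & Optimal time-invariant rate\\ \hline
$0<\omega\le2$ & $(\ell(k)/k)^{2\omega}$ if and only if $\sum_k \frac{1}{k\ell(k)}<\infty$\\
$2<\omega<6$ & $k^{-1-\sqrt{1+4\omega}}$\\
$\omega=6$ & $k^{-6}(\log k)^{-3/2}$\\
$\omega>6$ & $k^{-\omega}$
\end{tabular}
\end{center}

Informally, the square root comes from a conflict between two errors. An accelerated method oscillates at frequency $x\approx\sqrt\lambda$ along the eigenvalue $\lambda$. Damping these oscillations at rate $x^q$, with $1<q<2$, leaves a loss $k^{-2\omega/q}$. But such damping requires a singularity of the $z$-transform at $z=1$. All eigenvalues feel this singularity, including the large ones, and it leaves a loss $k^{-2-2q}$. The two errors balance when $q(q+1)=\omega$.

\paragraph{Contributions and paper outline.}
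After a review of the setting in Section~\ref{sec:review}, we proceed as follows.
\begin{itemize}
\item In Section~\ref{sec:family}, we construct methods with a prescribed damping profile, and bound their error at every eigenvalue.
\item In Section~\ref{sec:tools}, we show that decay of the loss forces regularity of the transfer function near $z=1$. For this reason our lower bounds need no assumption on the weights.
\item In Section~\ref{sec:large}, we find the optimal rate for $\omega>2$ and prove that the conflict above cannot be avoided. In particular, a method with loss $O(k^{-6-\delta})$ on a single problem with two distinct eigenvalues cannot beat the order $k^{-\omega}$ for any $\omega$.
\item In Section~\ref{sec:small}, we prove the series criterion for $\omega\le2$. It also settles the classical worst-case question on quadratics: the rate $(\log k)^{p}/k^2$ is attainable for $p>2$ and not for $p=2$.
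\end{itemize}

\section{Review of time-invariant methods}
\label{sec:review}

Let $F(\eta)=\frac12\langle\eta-\eta_\ast,H(\eta-\eta_\ast)\rangle$ on a Hilbert space, with $H$ compact and positive semidefinite, and let $\gamma>0$ satisfy $\|\gamma H\|\le1$. A \emph{time-invariant method} is a pair of arbitrary real sequences $(\kappa_j)_{j\ge1}$ and $(\nu_j)_{j\ge1}$. It evaluates the gradient at the points $\zeta_k$ and returns the points $\eta_k$ given by
\[
\zeta_k=\eta_0-\gamma\sum_{j=1}^k\kappa_jF'(\zeta_{k-j}),\qquad
\eta_k=\eta_0-\gamma\sum_{j=1}^k\nu_jF'(\zeta_{k-j}).
\]
From now on, ``method'' means time-invariant method. Its transfer functions are the formal series $K(z)=\sum_j\kappa_jz^j$ and $N(z)=\sum_j\nu_jz^j$.

Gradient descent has $K=N=z/(1-z)$. With constant momentum $\beta$, we have $N=z/((1-z)(1-\beta z))$, with $K=N$ for the heavy-ball method and $K=(1+\beta-\beta z)N$ for Nesterov's method. Rational transfer functions correspond to finite memory, as in the framework of \citet{lessard}.

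\paragraph{Spectral representation.}
We have $\eta_k-\eta_\ast=b_k(\gamma H)(\eta_0-\eta_\ast)$ for polynomials $b_k$. Since convolutions become products,
\begin{equation}\label{eq:B}
B(z,\lambda)=\sum_{k\ge0}b_k(\lambda)z^k=\frac1{1-z}\Big(1-\frac{\lambda N(z)}{1+\lambda K(z)}\Big).
\end{equation}
Let $(\lambda_i,u_i)$ be the eigenpairs of $\gamma H$, and let $\sigma$ put the mass $\frac{\lambda_i}{2\gamma}\langle u_i,\eta_0-\eta_\ast\rangle^2$ at $\lambda_i$. The loss $F(\eta_k)-F(\eta_\ast)$ is then
\[
a_k(\sigma)=\int b_k(\lambda)^2\,d\sigma(\lambda).
\]
We use this formula for any finite positive measure $\sigma$ on $(0,1]$, and consider two assumptions, with $c,\omega>0$ and $u\to0^+$.
\begin{itemize}
\item[\textbf{(S1)}] $\sigma((0,u])\sim\frac c\omega u^\omega$.
\item[\textbf{(S2)}] $\sigma((0,u])=\frac c\omega u^\omega(1+O(u^\delta))$ for some $\delta>0$.
\end{itemize}
Assumption (S1) is implied by Assumption (A1) of \citet[Appendix D]{bach}. The stronger (S2) holds for both models of that paper. One is the density $c\lambda^{\omega-1}$ near zero. The other has $\lambda_i\propto i^{-\alpha}$ and $\langle u_i,\eta_0-\eta_\ast\rangle^2\propto i^{-\beta}$, so that $\omega=1+(\beta-1)/\alpha$ and $\delta=1/\alpha$.

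A \emph{test measure} is a finite positive measure $\sigma_0$ whose support is a compact subset of $(0,1]$ with at least two points. It describes a strongly convex problem, which may be two-dimensional.

\paragraph{Notation and classical tools.}
We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ when also $g\lesssim f$. Constants $c,C>0$ may change from line to line. Besides the theorems of Rouch\'e, Hurwitz and Schwarz--Pick, we use the following results; see \citet{schiff} for the first two and \citet{garnett} for the last two.
\begin{itemize}
\item \emph{Montel.} Holomorphic functions that omit two fixed values form a normal family.
\item \emph{Landau.} If $f$ is holomorphic on the unit disc, omits $0$ and $1$, and has $|f(0)|\le3$, then $|f'(0)|$ is at most an absolute constant.
\item \emph{Herglotz.} If $\varphi$ is holomorphic with positive real part on $\{\re w>0\}$ and real on $(0,\infty)$, then $\varphi(w)=w\big(g_\infty+\int_{[0,\infty)}\frac{d\mu(t)}{w^2+t^2}\big)$, with $g_\infty\ge0$, $\mu\ge0$ and $\int\frac{d\mu(t)}{1+t^2}<\infty$.
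\item \emph{Kolmogorov.} For a finite positive measure $\mu$ on $\mathbb R$ and $\eps,Y>0$, the set of real $x$ such that $\big|\int\frac{d\mu(t)}{\eps+i(x-t)}\big|>Y$ has length at most $C\mu(\mathbb R)/Y$, with $C$ absolute.
\end{itemize}

\section{Methods with prescribed damping}
\label{sec:family}

A \emph{profile} is a nondecreasing, locally Lipschitz function $h:(0,1]\to(0,1]$ such that $th'(t)\lesssim h(t)$ and $\int_0^1h(t)\frac{dt}t<\infty$. For a profile $h$ and a small constant $\delta>0$, we set $f(t)=\delta(1-t)h(t)$ and
\begin{equation}\label{eq:design}
P(v)=\int_0^1\frac v{v+t}\,\frac{f(t)}t\,dt,\qquad M(v)=\frac{1+P(v)}{4v^2},\qquad K(z)=N(z)=M(1-z)-M(1).
\end{equation}
The corresponding weights are
\[
\kappa_j=\nu_j=\frac{j+1}4+\frac14\int_0^1\big(1-(1+t)^{-j-1}\big)\frac{f(t)}{t^2}\,dt .
\]
The first term is a momentum term without friction. The second is a mixture of heavy-ball terms with momenta $1/(1+t)$. Such mixtures were used by \citet{lucas} and \citet[Eq.~(29)]{yarotsky}. The difference here is that the mixture is only a small perturbation of the frictionless term, whose oscillations it damps. The following lemma is proved in Appendix~\ref{app:upper}.

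\begin{lemma}[Oscillation and tail]\label{lem:upper}
Let $h$ be a profile and $d(x)=x^2\int_0^1\frac{h(t)}{x^2+t^2}dt$. If $\delta$ is small enough, the method in Eq.~\eqref{eq:design} satisfies, for all $k\ge1$ and $\lambda\in(0,1]$,
\[
|b_k(\lambda)|\le C\exp\big(-c\,k\,d(\sqrt\lambda)\big)+C\min\Big\{1,\frac{h(1/k)}{\lambda k^2}\Big\}.
\]
\end{lemma}

Restricting the integral that defines $d$ to $[x/2,x]$ gives $d(x)\gtrsim xh(x)$, and clearly $d(x)\gtrsim x^2$. To integrate the bound in $\lambda$, we note that (S1) gives $\sigma((0,u])\lesssim u^\omega$. By integration by parts, for fixed $p>0$ and $u\to0$,
\begin{equation}\label{eq:integrals}
\int e^{-(\lambda/u)^p}d\sigma\lesssim u^\omega,\qquad
\int\min\Big\{1,\frac u\lambda\Big\}^2d\sigma\lesssim
\begin{cases}u^\omega&\text{if }\omega<2,\\ u^2\log(1/u)&\text{if }\omega=2,\\ u^2&\text{if }\omega>2.\end{cases}
\end{equation}

\section{From the loss to the transfer function}
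\label{sec:tools}

We now fix an arbitrary method and a measure $\sigma$ satisfying (S1). Our lower bounds only use the loss on one octave of eigenvalues at a time. We therefore fix an integer $m>\omega$ and define
\[
a_k^\ast=\sup_{u>0}\int_{[u,2u]}b_k^2\,d\sigma\le a_k(\sigma),\qquad
E(\eps)=\eps^{2m+1}\sum_{k\ge1}k^{2m}e^{-2k\eps}a_k^\ast .
\]
The quantity $E(\eps)$ is an average loss around time $1/\eps$. Comparison with an integral shows that, for $0<r<2m+1$ and $p\ge0$,
\begin{equation}\label{eq:abel}
a_k^\ast=o\big(k^{-r}(\log k)^{-p}\big)\quad\Longrightarrow\quad E(\eps)=o\big(\eps^r(\log\tfrac1\eps)^{-p}\big).
\end{equation}

\paragraph{Standing hypotheses.}
In this section we assume that $(a_k^\ast)$ is bounded, and that $a_k(\sigma_0)=O(k^{-r})$ for some test measure $\sigma_0$ and some $r\in(0,1]$. By (S1), the restriction of $\sigma$ to $[u,2u]$ is a test measure for small $u$. Both hypotheses thus hold whenever $a_k^\ast$ decays as a power of $k$.

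Since $(a_k^\ast)$ is bounded, the set $\mathcal G$ of those $\lambda\in(0,1]$ for which $B(\cdot,\lambda)$ converges on the unit disc has full $\sigma$-measure. We use the variable $s$ with $z=e^{-s}$, and write $\B(s,\lambda)=B(e^{-s},\lambda)$, $R=(1-e^{-s})\B$ and
\[
D_\delta=\{s\in\cb:\ |s|<\delta,\ \re s>|s|^{1+\delta}\}.
\]
These regions shrink as $\delta\in(0,1)$ decreases.

\subsection{Recovering the transfer function}

\begin{lemma}[Local structure]\label{lem:local}
The series $K$ and $N$ define meromorphic functions on the unit disc, and $K$ is not constant. For some $\delta>0$, the functions $\Psi(s)=1/K(e^{-s})$ and $W(s)=N(e^{-s})\Psi(s)$ are holomorphic on $D_\delta$, where $\Psi=O(|s|^\delta)$ and $W=1+O(|s|^\delta)$. For $\lambda\in\mathcal G$,
\begin{equation}\label{eq:BPsi}
\B(s,\lambda)=\frac1{1-e^{-s}}\Big(1-\frac{\lambda W(s)}{\Psi(s)+\lambda}\Big).
\end{equation}
Moreover, $\Psi$ omits $\{0\}\cup(-\supp\sigma)$ on $D_\delta$, and is positive on $(0,\delta)$.
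\end{lemma}

\begin{proof}
The functions $1$ and $\lambda$ are linearly independent in $L^2(\sigma_0)$. Hence there are real continuous linear forms $[\cdot]_1$ and $[\cdot]_2$ on this space with $[1]_1=[\lambda]_2=1$ and $[\lambda]_1=[1]_2=0$. Eq.~\eqref{eq:B} reads $(1-R)(1+\lambda K)=\lambda N$. Applying the two forms to each coefficient gives
\[
K\,[\lambda R]_1=1-[R]_1,\qquad N=K(1-[\lambda R]_2)-[R]_2 .
\]
The bracketed series converge on the unit disc, and on $D_{r/4}$,
\[
\|R(s,\cdot)\|_{L^2(\sigma_0)}\le|s|\sum_{k\ge0}a_k(\sigma_0)^{1/2}e^{-k\re s}\lesssim|s|(\re s)^{r/2-1}\le|s|^{r/4}.
\]
In particular $1-[R]_1$ is not the zero series, so neither is $K$ nor $[\lambda R]_1$. Thus $K$ and $N$ are meromorphic on the disc, and $K$ is not constant because $K(0)=0$. We obtain
\begin{equation}\label{eq:recover}
\Psi=\frac{[\lambda R]_1}{1-[R]_1},\qquad W=1-[\lambda R]_2-\Psi\,[R]_2 .
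\end{equation}
For small $\delta$, this gives the stated estimates and shows that $W$ has no zero on $D_\delta$. Eq.~\eqref{eq:BPsi} follows from Eq.~\eqref{eq:B} by continuation.

For $\lambda\in\mathcal G$, the left side of Eq.~\eqref{eq:BPsi} has no pole, so $\Psi\ne-\lambda$ on $D_\delta$. The set $\Psi(D_\delta)$ is open. It therefore misses the closure of $-\mathcal G$, which contains $0$ and $-\supp\sigma$. Finally, $\Psi$ is real and nonzero on $(0,\delta)$ and tends to $0$ at $0$. If it were negative there, it would take all small negative values, which we have just excluded.
\end{proof}

\subsection{Rescaled limits}

The next lemma turns a feature of width $\eps$ in the $z$-transform into a loss at time $1/\eps$.

\begin{lemma}[Detection]\label{lem:detect}
Let $\eps_n\to0$, and let $\Lambda_n\subset(0,1]$ be compact sets with $\max\Lambda_n/\min\Lambda_n$ bounded. Assume that for every choice of $\lambda_n\in\Lambda_n\cap\mathcal G$ along a subsequence, there are real numbers $x_n$ and a further subsequence along which
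\[
\Phi_n(w)=\eps_n\,\B(ix_n+\eps_nw,\lambda_n)
\]
converges, locally uniformly on $\{\re w>0\}$, to a function that is not a polynomial. Then $\sigma(\Lambda_n)=O(E(\eps_n))$.
\end{lemma}

\begin{proof}
Let $I_n(\lambda)=\eps_n^{2m+1}\sum_kk^{2m}e^{-2k\eps_n}b_k(\lambda)^2$. A bounded number of octaves cover $\Lambda_n$, so $\int_{\Lambda_n}I_n\,d\sigma\lesssim E(\eps_n)$. If the conclusion fails, we can thus find $\lambda_n\in\Lambda_n\cap\mathcal G$ with $I_n(\lambda_n)\to0$ along a subsequence. By Parseval's identity,
\[
I_n(\lambda_n)=\frac{\eps_n^{2m+1}}{2\pi}\int_{x_n-\pi}^{x_n+\pi}|\partial_s^m\B(\eps_n+ix,\lambda_n)|^2dx\ge\frac1{2\pi}\int_{-1}^1|\Phi_n^{(m)}(1+iy)|^2dy .
\]
The $m$-th derivative of the limit then vanishes on a segment. So the limit is a polynomial, a contradiction.
\end{proof}

Our first application is at frequency zero. It expresses that eigenvalues of size $\Psi(X)$ still contribute to the loss at time $1/X$. The first estimate below is a local version of classical growth bounds for functions that omit a sequence of values \citep{littlewood,hayman}.

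\begin{lemma}[Small eigenvalues]\label{lem:plateau}
As $X\to0^+$, we have $\Psi(X)\ge X^{2+o(1)}$ and $\Psi(X)^\omega=O(E(X))$.
\end{lemma}

\begin{proof}
Let $X_n\to0$ and $f_n(w)=\Psi(X_nw)/\Psi(X_n)$. These functions are eventually defined on each compact subset of $\{\re w>0\}$. They omit $0$ and satisfy $f_n(1)=1$. For each $y>0$, (S1) provides $y_n\to y$ with $y_n\Psi(X_n)\in\supp\sigma$, and $f_n$ omits $-y_n$.

Montel's theorem, applied to $f_n/y_n$, shows that a subsequence of $(f_n)$ converges to a holomorphic function $f$ with $f(1)=1$. By Hurwitz's theorem, $f$ omits all of $(-\infty,0]$. Thus $\sqrt f$ maps the right half-plane to itself and fixes $1$, and the Schwarz--Pick lemma gives $|f'(1)|\le2$. This proves $\limsup_{X\to0}X|\Psi'(X)|/\Psi(X)\le2$, and the first estimate follows by integration.

For the second, take $\eps_n=X_n$, $x_n=0$ and $\Lambda_n=[\Psi(X_n),2\Psi(X_n)]$. Along a subsequence, $f_n\to f$ and $\lambda_n/\Psi(X_n)\to y\in[1,2]$. By Eq.~\eqref{eq:BPsi},
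\[
\Phi_n(w)\to\frac1w\,\frac{f(w)}{f(w)+y}.
\]
This limit lies in $(0,1/w)$ for all $w>0$, so it is not a polynomial. Since $\sigma(\Lambda_n)\asymp\Psi(X_n)^\omega$, Lemma~\ref{lem:detect} concludes the proof.
\end{proof}

\section{Spectral dimension larger than two}
\label{sec:large}

We now show that fast convergence on one strongly convex problem limits the damping of all small eigenvalues. Fix $q\in(1,2)$ and $\delta>0$, and consider the three pairs below. In each, $e_k$ is a convergence rate, and $\eps(x)$ is the largest damping that it allows at frequency $x$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccc}
 & (i) & (ii) & (iii)\\ \hline
$e_k$ & $k^{-2-2q}$ & $k^{-6}(\log ek)^{-3/2}$ & $k^{-6-\delta}$\\
$\eps(x)$ & $x^q$ & $x^2(\log\frac ex)^{1/4}$ & $x^2$
\end{tabular}
\end{center}

\begin{lemma}[Resonance]\label{lem:resonance}
Let $\sigma$ satisfy (S1), and let $(a_k^\ast)$ be bounded. In each of the three cases, if $a_k(\sigma_0)=O(e_k)$ for some test measure $\sigma_0$, then $x^{2\omega}=O(E(\eps(x)))$ as $x\to0^+$.
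\end{lemma}

\begin{proof}
For $\re s\ge0$ we have $|e^{-ks}-1+ks|\lesssim\min\{k^2|s|^2,k|s|\}$. In each case, splitting the sum at $k=1/x$ gives
\[
\sum_{k\ge1}\sqrt{e_k}\,\min\{k^2x^2,kx\}\lesssim\eps(x).
\]
Hence $\B(s,\cdot)=B_0+sB_1+O(\eps(|s|))$ in $L^2(\sigma_0)$, with real functions $B_0$ and $B_1$. We insert this in Eq.~\eqref{eq:recover} and use $\eps(x)\ge x^2$. It follows that $\Psi$ and $W$ are holomorphic on a whole half-disc $\{\re s>0,\ |s|<s_0\}$, on which
\[
\Psi(s)=c_1s+c_2s^2+O\big(|s|\,\eps(|s|)\big),\qquad W(s)=1+O(|s|),
\]
with $c_1,c_2\in\mathbb R$.

If $c_1\ne0$, then $\Psi(X)\asymp X$, and Lemma~\ref{lem:plateau} gives $E(\eps(x))\gtrsim\eps(x)^\omega\ge x^{2\omega}$.

If $c_1=0$, the bound $\Psi(X)\ge X^{2+o(1)}$ forces $c_2>0$. Let $X_n\to0$, $\eps_n=\eps(X_n)=o(X_n)$ and $\Lambda_n=[c_2X_n^2,4c_2X_n^2]$. Given $\lambda_n\in\Lambda_n\cap\mathcal G$, we choose the resonant frequency $x_n=\sqrt{\lambda_n/c_2}\in[X_n,2X_n]$. For $\re w>0$ and $\eps_n|w|\le X_n/2$,
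\[
\frac{\Psi(ix_n+\eps_nw)+\lambda_n}{2ic_2x_n\eps_n}=w+\frac{\eps_nw^2}{2ix_n}+O(1),
\]
with a constant that depends on neither $w$ nor $n$. Along a subsequence, the left side therefore converges locally uniformly to $w+\psi(w)$, where $\psi$ is bounded and holomorphic on the right half-plane. The left side has no zero, because $\lambda_n\in\mathcal G$ and $W\ne0$. By Hurwitz's theorem, neither has the limit. Eq.~\eqref{eq:BPsi} now gives
\[
\Phi_n(w)\to\frac1{2(w+\psi(w))}.
\]
This function is nonzero and vanishes at infinity, so it is not a polynomial. Lemma~\ref{lem:detect} yields $X_n^{2\omega}\asymp\sigma(\Lambda_n)\lesssim E(\eps_n)$.
\end{proof}

\begin{proposition}[The cost of acceleration]\label{prop:tradeoff}
Let $q\in(1,2)$.
\begin{itemize}
\item[(a)] The method with profile $h(t)=t^{q-1}$ has $a_k(\sigma_0)=O(k^{-2-2q})$ for every test measure, and $a_k(\sigma)=O(k^{-2\omega/q}+k^{-2-2q})$ for every $\sigma$ satisfying (S1).
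\item[(b)] If a method has $a_k(\sigma_0)=O(k^{-2-2q})$ for one test measure, then, for every $\sigma$ satisfying (S1), $\limsup_kk^{2\omega/q}a_k(\sigma)>0$.
\item[(c)] If a method has $a_k(\sigma_0)=O(k^{-6-\delta})$ for one test measure and some $\delta>0$, then, for every $\sigma$ satisfying (S1), $\limsup_kk^{\omega}a_k(\sigma)>0$.
\end{itemize}
\end{proposition}

\begin{proof}
For (a), Lemma~\ref{lem:upper} gives $|b_k(\lambda)|\lesssim\exp(-ck\lambda^{q/2})+\min\{1,k^{-1-q}/\lambda\}$. The first claim is immediate. The second follows from Eq.~\eqref{eq:integrals}, using $1+q>2/q$ when $\omega\le2$.

If (b) fails, Eq.~\eqref{eq:abel} gives $E(x^q)=o(x^{2\omega})$, which contradicts case (i) of Lemma~\ref{lem:resonance}. If (c) fails, then $E(x^2)=o(x^{2\omega})$, which contradicts case (iii).
\end{proof}

Optimizing over $q$ leads to our first main result.

\begin{proposition}[Optimal scaling law for $\omega>2$]\label{prop:large}
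Let $\omega>2$ and
\[
\bar a_k=\begin{cases}k^{-1-\sqrt{1+4\omega}}&\text{if }\omega\in(2,6),\\ k^{-6}(\log k)^{-3/2}&\text{if }\omega=6,\\ k^{-\omega}&\text{if }\omega>6.\end{cases}
\]
There is a time-invariant method, depending only on $\omega$, such that $a_k(\sigma)=O(\bar a_k)$ for every $\sigma$ satisfying (S1). Conversely, every time-invariant method and every such $\sigma$ satisfy $\limsup_ka_k(\sigma)/\bar a_k>0$.
\end{proposition}

\begin{proof}
For each lower bound we suppose that $a_k(\sigma)=o(\bar a_k)$. We take for $\sigma_0$ the restriction of $\sigma$ to an octave, so that also $a_k(\sigma_0)=o(\bar a_k)$.

\emph{Case $\omega\in(2,6)$.} Let $q\in(1,2)$ solve $q(q+1)=\omega$. Then $2\omega/q=2+2q=1+\sqrt{1+4\omega}$, and parts (a) and (b) of Proposition~\ref{prop:tradeoff} give the two claims.

\emph{Case $\omega>6$.} Gradient descent has $b_k(\lambda)=(1-\lambda)^k$ and attains the rate by Eq.~\eqref{eq:integrals}. The lower bound follows from part (c).

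\emph{Case $\omega=6$.} We use the profile $h(t)=t(\log\frac et)^{-3/4}$. Then
\[
d(x)\ge\frac{x^2}2\int_x^1\frac{h(t)}{t^2}dt=2x^2\big((\log\tfrac ex)^{1/4}-1\big),
\]
and also $d(x)\gtrsim x^2$. Hence $kd(\sqrt\lambda)\gtrsim k\lambda(\log k)^{1/4}$ for $\lambda\le k^{-1/2}$, and $kd(\sqrt\lambda)\gtrsim\sqrt k$ otherwise. By Eq.~\eqref{eq:integrals}, the first term of Lemma~\ref{lem:upper} contributes $O((k(\log k)^{1/4})^{-6})$ to the loss, and the second contributes $O(h(1/k)^2k^{-4})$. Both are $O(\bar a_k)$.

If $a_k(\sigma)=o(\bar a_k)$, then Eq.~\eqref{eq:abel} gives $E(x^2(\log\frac ex)^{1/4})=o(x^{12})$. This contradicts case (ii) of Lemma~\ref{lem:resonance}.
\end{proof}

These results call for a few comments.
\begin{itemize}
\item The lower bounds hold for each fixed $\sigma$. Knowing all eigenvalues and their weights does not help a time-invariant method beyond knowing $\omega$.
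\item Multiplying the exponent of gradient descent by $\theta=2/q\in(1,2)$ costs linear convergence on strongly convex problems. The best remaining exponent there is $2+4/\theta$, which lies between $4$ and $6$.
\item For $2<\omega<2+\sqrt5$, the optimal exponent exceeds the exponent $\omega+1$ of the time-varying Nesterov recursion in \citet[Section 4]{bach}. It stays below the exponent $2\omega$ of tuned time-varying methods for every $\omega>2$.
\end{itemize}

\section{Spectral dimension at most two}
\label{sec:small}

For $\omega\le2$, letting $q\to1$ in Proposition~\ref{prop:tradeoff} approaches the exponent $2\omega$. No larger exponent is possible under (S1), by Eq.~\eqref{eq:abel} and the bound $E(X)\ge X^{2\omega+o(1)}$ from Lemma~\ref{lem:plateau}. It remains to find how close one can get to $k^{-2\omega}$.

We call $\ell:[1,\infty)\to[1,\infty)$ \emph{slowly growing} if it is nondecreasing and $\ell(t^2)\lesssim\ell(t)$. This implies $\ell(2t)\lesssim\ell(t)$ and $\ell(t)=O((\log t)^C)$ as $t\to\infty$.

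\begin{proposition}[Optimal scaling law for $\omega\le2$]\label{prop:small}
Let $\omega\in(0,2]$ and let $\ell$ be slowly growing.
\begin{itemize}
\item[(a)] If $\sum_k\frac1{k\ell(k)}<\infty$, there is a time-invariant method, depending only on $\ell$, such that $a_k(\sigma)=O((\ell(k)/k)^{2\omega})$ for every $\sigma$ satisfying (S1).
\item[(b)] If some time-invariant method and some $\sigma$ satisfying (S2) have $a_k(\sigma)=O((\ell(k)/k)^{2\omega})$, or even only $a_k^\ast=O((\ell(k)/k)^{2\omega})$, then $\sum_k\frac1{k\ell(k)}<\infty$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of (a)]
Let $h(t)=\int_{t/2}^t\frac{du}{u\ell(1/u)}$, so that $h(t)\asymp1/\ell(1/t)$. The convergence of the series makes $h$ a profile. For $\lambda\ge k^{-2}$ we have $d(\sqrt\lambda)\gtrsim\sqrt\lambda/\ell(k)$. Lemma~\ref{lem:upper} thus gives, for all $\lambda\in(0,1]$,
\begin{equation}\label{eq:bell}
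|b_k(\lambda)|\lesssim\exp\big(-ck\sqrt\lambda/\ell(k)\big)+\min\{1,1/(\lambda k^2)\}.
\end{equation}
We conclude with Eq.~\eqref{eq:integrals}. The extra logarithm at $\omega=2$ is absorbed, because $(\log k)/\ell(k)\le\sum_{j\le k}1/(j\ell(j))$ is bounded.
\end{proof}

Part (b) is proved in Appendix~\ref{app:test}. Its idea is that $g(X)\approx\sqrt{\Psi(X)}/X$ can only increase as $X$ decreases, and that its relative increase over an octave controls the damping ratio at frequency $X$. The assumed rate needs a ratio of order at least $g/\ell$. Each octave then lowers $1/g$ by an amount of order $1/\ell$, while $1/g$ must stay positive. Similar series appear in criteria for angular derivatives of conformal maps \citep[Chapter V]{gm}.

\paragraph{Worst-case guarantees.}
The best constant in $F(\eta_k)-F(\eta_\ast)\le\frac{r_k}{2\gamma}\|\eta_0-\eta_\ast\|^2$, over all quadratics with $\|\gamma H\|\le1$, is $r_k=\sup_{\lambda\in(0,1]}\lambda b_k(\lambda)^2$.

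\begin{corollary}
Let $\ell$ be slowly growing. A time-invariant method with $r_k=O(\ell(k)^2/k^2)$ exists if and only if $\sum_k\frac1{k\ell(k)}<\infty$.
\end{corollary}

\begin{proof}
Sufficiency follows from Eq.~\eqref{eq:bell}. For necessity, the Lebesgue measure on $(0,1]$ satisfies (S2) with $\omega=1$, and has $a_k^\ast\le r_k\log2$. We apply Proposition~\ref{prop:small}(b).
\end{proof}

In particular, no time-invariant method attains Nesterov's rate $O(1/k^2)$ on smooth convex functions, whatever its memory.

\section{Conclusion}

We have determined the optimal scaling laws of time-invariant methods on quadratic problems. Full acceleration is available up to logarithmic factors for $\omega\le2$. It fades between $\omega=2$ and $\omega=6$, and is impossible beyond. Some questions remain open.
\begin{itemize}
\item Our methods use the entire gradient history. Quadrature of the integral in Eq.~\eqref{eq:design} gives finite-memory approximations, in the spirit of \citet{yarotsky}. We have not determined the memory needed up to a given horizon.
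\item Periodic coefficients, or several gradients per step, lead to matrix-valued transfer functions and are not covered. The thresholds $2$ and $6$ may depend on the period.
\item Our lower bounds exclude faster rates that hold at all large $k$. They do not exclude faster decay along a sparse set of iterations.
\item Our upper bounds concern quadratics with exact gradients. The optimal laws for general smooth convex functions may be slower.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:upper}}
\label{app:upper}

We split $b_k$ into the contributions of two poles and of a branch cut, as is classical for fractional oscillation equations \citep{gorenflo}.

\paragraph{The perturbation is small.}
Extend $f$ by zero to $t>1$. Then $f(t)/t$ is locally Lipschitz, with derivative $O(\delta/t^2)$. Let $v\notin(-\infty,0]$. For $t\notin[|v|/2,2|v|]$ we have $|v/(v+t)|\le2$, so these $t$ contribute $O(\delta)$ to $P(v)$. On $[|v|/2,2|v|]$, replacing $f(t)/t$ by $f(|v|)/|v|$ costs $O(\delta)$, since $|v+t|\ge|t-|v||$. What remains is
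\[
\frac v{|v|}f(|v|)\log\frac{v+2|v|}{v+|v|/2}=O(\delta).
\]
Hence $|P|\le C\delta$ on $\cb\setminus[-1,0]$. We fix $\delta$ small enough for the estimates below, and in particular so that $|P|\le1/2$. By the Plemelj formula, $P$ extends continuously to each side of $(-1,0)$, with $\im P(-t\pm i0)=\pm\pi f(t)$.

Since $M(1)\le1/2$, the number $\mu=\lambda/(4-4\lambda M(1))$ lies in $[\lambda/4,\lambda/2]$. Eq.~\eqref{eq:B} becomes
\[
B(z,\lambda)=\frac{G(1-z)}{1-\lambda M(1)},\qquad G(v)=\frac v{v^2+\mu(1+P(v))}.
\]

\paragraph{Poles.}
A pole of $G$ satisfies $|v^2+\mu|\le C\delta\mu$, so it lies within $C\delta\sqrt\mu$ of $\pm i\sqrt\mu$. On the circles $|v\mp i\sqrt\mu|=\sqrt\mu/2$ we have $|v^2+\mu|\ge3\mu/4$. By Rouch\'e's theorem there are exactly two poles, $v_+$ and $\overline{v_+}$, and both are simple. Cauchy's estimate gives $|P'(v_+)|\le C\delta/\sqrt\mu$. The residue $\rho=v_+/(2v_++\mu P'(v_+))$ thus satisfies $|\rho|\le1$.

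We have $v_+=i\sqrt\mu\sqrt{1+P(v_+)}$. Therefore
\[
-\re v_+=\frac{\sqrt\mu\,\im P(v_+)}{2\re\sqrt{1+P(v_+)}}\asymp\sqrt\mu\int_0^1\frac{f(t)\,\im v_+}{|v_++t|^2}\,dt\gtrsim\lambda\int_0^{1/2}\frac{h(t)}{\lambda+t^2}\,dt\gtrsim d(\sqrt\lambda).
\]
The last step holds because the integrals over $[1/4,1/2]$ and over $[1/2,1]$ are both of order one.

\paragraph{Branch cut.}
On either side of the cut, $|t^2+\mu(1+P(-t\pm i0))|\ge(t^2+\mu)/2$. The function $G$ is bounded near the cut and vanishes at infinity. Cauchy's formula gives
\[
G(v)=\frac\rho{v-v_+}+\frac{\bar\rho}{v-\overline{v_+}}-\int_0^1\frac{p(t)}{v+t}\,dt,\qquad
0\le p(t)=\frac{\im G(-t+i0)}\pi\le\frac{4\mu tf(t)}{(t^2+\mu)^2}.
\]
Extracting the coefficient of $z^k$ at $v=1-z$, we get
\[
|b_k(\lambda)|\le4|1-v_+|^{-k-1}+2\int_0^1(1+t)^{-k-1}p(t)\,dt .
\]
Since $|1-v_+|\ge1+c\,d(\sqrt\lambda)$ and $d\le1$, the first term has the required form. The integral is $O(1)$, because $\int_0^\infty\mu t(t^2+\mu)^{-2}dt=1/2$. It is also at most $\frac C\lambda\int_0^1e^{-kt/2}\,th(t)\,dt$. This is $O(h(1/k)/(\lambda k^2))$, because $h(t)\le h(1/k)\max\{1,kt\}^C$. \qed

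\section{Proof of Proposition~\ref{prop:small}(b)}
\label{app:test}

The standing hypotheses of Section~\ref{sec:tools} hold. We have $\ell(k)\lesssim\ell(1/\eps)$ for $k\le\eps^{-2}$, and larger values of $k$ contribute negligibly to $E(\eps)$. Hence
\begin{equation}\label{eq:Eell}
E(\eps)\lesssim\big(\eps\,\ell(1/\eps)\big)^{2\omega}.
\end{equation}
Fix $\delta\in(0,1)$ such that Lemma~\ref{lem:local} holds on $D_\delta$ and the relative error in (S2) is $O(u^{2\delta})$. For small $u$, this error bound implies
\begin{equation}\label{eq:short}
\sigma([u,u+l])\gtrsim u^{\omega-1}l\qquad\text{whenever }u^{1+3\delta/2}\le l\le u .
\end{equation}

\paragraph{Step 1: $\Psi$ omits the whole negative axis.}
We show that $\Psi$ takes no value in $(-\infty,0]$ on $D_{\delta_1}$, if $\delta_1\le\delta/2$ is small enough. The constants in this step do not depend on $\delta_1$. For $|\xi|\le1$, set
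\[
\Delta(\xi)=\operatorname{dist}(\xi,(-\infty,0])+|\xi|^{1+\delta}.
\]
This function is Lipschitz and at most $2|\xi|$.

Let $s\in D_{\delta_1}$, $\xi=\Psi(s)\neq0$ and $\Delta=\Delta(\xi)$. Let $-u$ be the point of $(-\infty,0]$ nearest to $\xi$. We have $u+3\Delta\le7|\xi|$ and $\Delta\ge|\xi|^{1+\delta}$. By Eq.~\eqref{eq:short}, both $[u+\Delta,u+2\Delta]$ and $[u+3\Delta,u+4\Delta]$ meet $\supp\sigma$. So $\Psi$ omits two values $\xi_1,\xi_2$ with $\Delta\le|\xi_1-\xi_2|\le3\Delta$ and $|\xi-\xi_1|\le3\Delta$. The disc of center $s$ and radius $\frac12\re s$ lies in $D_\delta$. Landau's theorem, applied there to $(\Psi-\xi_1)/(\xi_2-\xi_1)$, gives
\[
|\Psi'(s)|\le C\,\Delta(\Psi(s))/\re s .
\]
The gradients of $\log\Delta(\Psi)$ and $\log|\Psi|$ are thus $O(1/\re s)$. We integrate them along the circular arc from $X=|s|$ to $s$. With $J=2X/\re s\le2X^{-\delta_1}$, we obtain
\[
\Delta(\Psi(s))\ge J^{-C}\Psi(X),\qquad|\Psi(s)|\le J^C\Psi(X).
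\]
If $\Psi(s)\in(-\infty,0]$, then $\Delta(\Psi(s))=|\Psi(s)|^{1+\delta}$, and so $J^{3C}\ge\Psi(X)^{-\delta}\ge cX^{-\delta^2}$. Since $X<\delta_1$, this is impossible when $\delta_1$ is small enough.

\paragraph{Step 2: Herglotz representation.}
For $\re w>0$ and a large constant $A$, let
\[
\tau(w)=\big(w^{-1}+w^{-1+\delta_1/2}+A\big)^{-1}.
\]
The number $V=1/\tau(w)$ satisfies $\re V\ge A+c|w|^{-1+\delta_1/2}$ and $|V|\le2/|w|+2A$. Hence $\re V\ge c|V|^{1-\delta_1/2}$, with $c$ independent of $A\ge1$. This means that $\re\tau\ge c|\tau|^{1+\delta_1/2}$, and we also have $|\tau|\le1/A$. For $A$ large, $\tau$ therefore maps the right half-plane into $D_{\delta_1}$. Moreover, $\tau(w)=w+O(|w|^{1+\delta_1/2})$ as $w\to0$.

By Step 1, $\varphi=\sqrt{\Psi\circ\tau}$ is holomorphic with positive real part, and it is real on $(0,\infty)$. Thus
\[
\varphi(w)=w\,g(w),\qquad g(w)=g_\infty+\int_{[0,\infty)}\frac{d\mu(t)}{w^2+t^2}.
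\]
The function $g$ is positive and nonincreasing on $(0,\infty)$. For small $X>0$, set
\[
p(X)=\frac{g(X)}{\ell(1/X)},\qquad\vartheta(X)=\frac{g(X/2)}{g(X)}-1\ge0 .
\]
Lemma~\ref{lem:plateau} and Eq.~\eqref{eq:Eell} give $(Xg(X))^{2\omega}=\Psi(\tau(X))^\omega\lesssim(X\ell(1/X))^{2\omega}$. Together with $g(X)\ge g(1)$, this shows that
\begin{equation}\label{eq:p}
(\log\tfrac1X)^{-C}\lesssim p(X)\lesssim1 .
\end{equation}

We claim that $\vartheta(X)\gtrsim p(X)$ as $X\to0$. The claim completes the proof. Indeed, since $p$ is bounded, it gives
\[
\frac1{g(X)}-\frac1{g(X/2)}=\frac1{g(X)}\,\frac{\vartheta(X)}{1+\vartheta(X)}\gtrsim\frac1{\ell(1/X)} .
\]
Summing over $X=2^{-n}$ yields $\sum_n1/\ell(2^n)<\infty$, which is equivalent to $\sum_k1/(k\ell(k))<\infty$.

\paragraph{Step 3: if the claim fails, $\varphi$ is nearly linear.}
Suppose that $\vartheta(X)/p(X)\to0$ along a sequence $X\to0$. All limits below are taken along this sequence, and $g,p,\vartheta$ denote the values at $X$. Set
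\[
\chi=\max\big\{(\vartheta/p)^{1/3},\,1/\log\tfrac1X\big\}\to0,\qquad\eps=\chi pX .
\]
By Eq.~\eqref{eq:p},
\begin{equation}\label{eq:scales}
(\log\tfrac1X)^{-C}\lesssim\eps/X\to0,\qquad\vartheta\le\chi^2\,\eps/X .
\end{equation}
Write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1(w)=\int_{[0,4X]}\frac{w\,d\mu(t)}{w^2+t^2}$. We have
\[
\vartheta g=g(X/2)-g(X)\ge\frac34\int\frac{X^2\,d\mu(t)}{(X^2+t^2)^2}.
\]
It follows that $\mu([0,4X])\lesssim\vartheta gX^2$ and $X^2\int_{t>4X}t^{-4}d\mu(t)\lesssim\vartheta g$.

The function $\varphi_2$ is holomorphic on $|w|<4X$, and the last two bounds give $\varphi_2(w)=gw(1+O(\vartheta))$ on $|w|\le3X$. By Cauchy's estimate, $\varphi_2'=g(1+O(\vartheta))$ on $|w|\le5X/2$. For $x\in[X,2X]$ we can thus write $\varphi_2(ix)=iy(x)$, with $y$ real, $y(x)\sim gx$ and $y'(x)\sim g$, uniformly in $x$.

To control $\varphi_1$, we use $\frac{2w}{w^2+t^2}=\frac1{w-it}+\frac1{w+it}$ and Kolmogorov's inequality. The set of $x$ with $|\varphi_1(ix+\eps)|>\chi g\eps$ has length $O(\vartheta X^2/(\chi\eps))=O(\chi X)$. Its complement $S$ in $[X,2X]$ eventually has length at least $X/2$. For $x\in S$, the function $w\mapsto\varphi_1(ix+\eps w)/(g\eps)$ has nonnegative real part, and modulus at most $\chi$ at $w=1$. By the Schwarz--Pick lemma, it tends to zero locally uniformly. We have shown that
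\begin{equation}\label{eq:linear}
\varphi(ix+\eps w)=iy(x)+g\eps\,(w+o(1)),
\end{equation}
uniformly for $x\in S$ and for $w$ in compact subsets of the right half-plane.

\paragraph{Step 4: many eigenvalues resonate.}
Choose a maximal subset of $S$ whose points are at least $4\eps$ apart. It has at least $X/(16\eps)$ points. To each of its points $x$, we attach the interval $\{\lambda:|\sqrt\lambda-y(x)|\le g\eps\}$. These intervals are eventually disjoint. They lie at positions of order $(gX)^2=X^{2+o(1)}$, and their relative length is of order $\eps/X$. By Eqs.~\eqref{eq:short} and~\eqref{eq:scales}, each has mass $\gtrsim(gX)^{2\omega}\eps/X$. Their union $\Lambda$ therefore satisfies $\sigma(\Lambda)\gtrsim(gX)^{2\omega}$.

We check the hypothesis of Lemma~\ref{lem:detect}. Let $\lambda\in\Lambda\cap\mathcal G$ belong to the interval attached to $x$. Along a subsequence, $(\sqrt\lambda-y(x))/(g\eps)\to t_0\in[-1,1]$. By Eq.~\eqref{eq:linear}, at the point $ix+\eps w$,
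\[
\Psi\circ\tau+\lambda=(\varphi+i\sqrt\lambda)(\varphi-i\sqrt\lambda)=2i\sqrt\lambda\,g\eps\,(w-it_0+o(1)).
\]
Since $\sqrt\lambda\sim gx$ and $W\to1$, Eq.~\eqref{eq:BPsi} gives, locally uniformly,
\[
\eps\,\B\big(\tau(ix+\eps w),\lambda\big)\to\frac1{2(w-it_0)} .
\]
By Eq.~\eqref{eq:scales}, $X^{1+\delta_1/2}=o(\eps)$. So the maps $w\mapsto(\tau(ix+\eps w)-ix)/\eps$ converge locally uniformly to the identity. By Rouch\'e's theorem, each $w$ in a given compact set is then the image of a point $w+o(1)$. Hence $\eps\,\B(ix+\eps w,\lambda)$ has the same limit, which is not a polynomial.

Lemma~\ref{lem:detect}, Eq.~\eqref{eq:Eell} and the inequality $1/\eps\le X^{-2}$ now give
\[
(gX)^{2\omega}\lesssim\sigma(\Lambda)\lesssim E(\eps)\lesssim\big(\eps\,\ell(1/X)\big)^{2\omega}=(\chi gX)^{2\omega}.
\]
This contradicts $\chi\to0$ and proves the claim of Step 2. \qed

\end{document}
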